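# ElementaryNet on Bounded Games: Sharp Separations from Strategic Behavior for Any Number of Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned level-0 model is interpretable only if it cannot imitate the strategic reasoning built on top of it. D'Eon, Murad, Leyton-Brown, and Wright proved that their network, ElementaryNet, never equals quantal best response to a dominance-responsive opponent model. Their proof needs arbitrarily large payoffs, although the network is trained on bounded ones, and the gap it provides vanishes with the mixture weights. We remove both limitations. We prove that ElementaryNet is non-strategic on games of each fixed size exactly when the payoff range exceeds the opponent model's dominance threshold. For opponent models with a fixed margin, we then prove an approximation gap that is independent of the number of potentials, their weights, and the response functions. In $n\times m$ games this gap tends to the optimal value $1-1/\min(n,m)$. Finally, we construct standardized, dominance-solvable games on which every ElementaryNet finds the rationalizable action exactly as often as uniform play does.

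## 1 Introduction

Iterative models of human play, such as quantal cognitive hierarchy (QCH), start from non-strategic level-0 agents and let higher-level agents respond to them (Camerer, Ho, and Chong 2004; Wright and Leyton-Brown 2017). GameNet improved their predictions by learning the level-0 model with a neural network (Hartford, Wright, and Leyton-Brown 2016). However, the fitted levels say little about people if that network can itself reason strategically.

D'Eon et al. (2025) showed that GameNet's network can do so, and proposed ElementaryNet in its place. Each component of ElementaryNet sees a single linear combination of the two payoff matrices, called a potential. Their main theorem states that ElementaryNet is *weakly non-strategic*. It rests on a theorem of Wright and Leyton-Brown (2018) about mixtures of elementary models. To our knowledge, these are the strongest published guarantees for the architecture.

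Both guarantees come from letting payoffs grow without bound. Yet the network is trained on standardized payoffs, and the result that GameNet is strategic concerns bounded games. Could ElementaryNet also be strategic on bounded games? Could it come arbitrarily close by using many potentials, each with a small weight?

Section 3 shows that the earlier argument cannot settle these questions. We then give three results.

First, we strengthen the main theorem of d'Eon et al. to every fixed game size and the smallest possible payoff ranges (Theorem 4.1). The result also allows negative weights, and allows components to be added before a final softmax.

Second, we bound the distance between ElementaryNet and strategic behavior uniformly over all networks (Theorem 4.3). The limiting constant is optimal, and so is the order of convergence in the precision when $n\le m$. The bound also covers populations in which only some agents are strategic, such as QCH with uniform level-0 play.

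Finally, we exhibit standardized games, as small as $2\times3$, on which no ElementaryNet has any advantage over guessing (Theorem 5.1). This separates ElementaryNet from GameNet on the same games for which GameNet was shown to be strategic.

Our analytic tools are classical. An ElementaryNet is a sum of generalized ridge functions, and such sums obey differential constraints that can prevent approximation or force summands to be polynomial (Lin and Pinkus 1993; Pinkus 2015). The constraint here is the ultrahyperbolic equation studied by John (1938). The two-row construction in Section 5 uses the circles from Ásgeirsson's (1937) mean value theorem. Our contribution is to show that this structure is incompatible with responding to an opponent's incentives, and to measure by how much.

## 2 Preliminaries

Fix $n,m\ge2$. A *game* is a pair $G=(U,V)$ of real $n\times m$ matrices, holding the payoffs of the row and column players. Let $\mathcal G_C$ be the set of games with all payoffs in $[0,C]$. Write $[n]=\{1,\dots,n\}$, and let $B_j$ be the matrix with ones in column $j$ and zeros elsewhere.

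A *behavioral model* $f$ assigns each game a distribution over rows. An *opponent model* $\beta$ assigns each game a distribution over columns. Opponent models may depend on both matrices and need not be continuous or measurable. We compare behavioral models by worst-case total variation distance,
$$d_C(f,q)=\sup_{G\in\mathcal G_C}\ \max_{T\subseteq[n]}\,|f(G)(T)-q(G)(T)|.$$

### 2.1 Existing Behavioral Models

The *quantal best response* to $\beta$ with precision $\lambda>0$ is
$$q^\lambda_\beta(G)=\operatorname{softmax}(\lambda U\beta(G)).$$
The *maxmax* opponent model mixes uniformly over the columns containing the largest entry of $V$.

*Uniform + QCH* has a distribution $D$ over levels. Level 0 plays uniformly. Level $k\ge1$ quantally best responds to the opponent's levels below $k$, weighted in proportion to $D$. The prediction is the $D$-average of all levels.

### 2.2 ElementaryNet

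An ElementaryNet is a convex combination of continuous neural *response functions*, each mapping a matrix $\theta_pU+\theta'_pV$ to a distribution over rows. We work with a larger class.

**Definition 2.1.** A map $f$ from games to $\mathbb R^n$ is *additive* if
$$f(U,V)=\sum_{p=1}^P h^p(\theta_pU+\theta'_pV)$$
for some finite $P$, real coefficients $\theta_p,\theta_p'$, and locally bounded Borel maps $h^p$. An *additive behavioral model* is an additive map whose values are distributions.

Every ElementaryNet, with learned or fixed potentials, is an additive behavioral model. Additive maps form a vector space.

### 2.3 Non-Strategic Behavioral Models

**Definition 2.2.** Column $j$ is *$\zeta$-dominant* if $V_{ij}>V_{il}+\zeta$ for all $i$ and all $l\ne j$. An opponent model is *$\zeta$-responsive* if $\beta(G)_j>\beta(G)_l$ whenever $j$ is $\zeta$-dominant and $l\neq j$. It is *$(\zeta,\delta)$-responsive* if these inequalities hold with margin at least $\delta>0$.

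For example, maxmax is $(\zeta,1)$-responsive for all $\zeta\ge0$. In the terminology of d'Eon et al., $\beta$ is *dominance responsive* if it is $\zeta$-responsive for some $\zeta>0$. A model is *weakly non-strategic* if, as a function on all games, it is not a quantal best response to any such $\beta$.

An *elementary model* applies a potential $\varphi:\mathbb R^2\to\mathbb R$ to each pair $(U_{ij},V_{ij})$ and passes the resulting matrix to an arbitrary response function. The potential must either depend on only one argument or be *non-encoding*. The latter means that, for each coordinate, there are pairs of points with equal potential that are arbitrarily far apart in that coordinate.

**Theorem 2.3** (Wright and Leyton-Brown; d'Eon et al. 2025, Theorems 2.8 and 4.1). *Every convex combination of elementary models is weakly non-strategic. In particular, every ElementaryNet is.*

The proof is a dichotomy (d'Eon et al. 2025, Appendix C). Either the model ignores $V$, or a component of some weight $w>0$ makes it play a dominated action with probability at least $w/2$, at arbitrarily large stakes. Quantal best response makes such errors with vanishing probability as the stakes grow.

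## 3 The Existing Argument Needs Unbounded Payoffs

On bounded games, the first statement of Theorem 2.3 is false. The dichotomy behind it also breaks down, even for linear potentials.

**Proposition 3.1.** *Fix $C,\lambda>0$.*

1. *Every behavioral model agrees on $\mathcal G_C$ with an elementary model.*
2. *For $n=m=2$, some convex combination of continuous response functions of $U$, $U+V$, and $U-V$ depends on $V$ within $\mathcal G_C$ and agrees there with $q^\lambda_\beta$ for some $\beta$.*

*Proof.* For the first claim, let $\varphi$ map $[0,C]^2$ injectively into $(0,1)$ and vanish elsewhere. It is non-encoding, and its potential matrix determines any game in $\mathcal G_C$. (This is the "dimension smuggling" discussed by Wright and Leyton-Brown, confined to a square.)

For the second, let $\sigma$ be the logistic function, $d_j=U_{1j}-U_{2j}$, and $\ell(U)=d_1-d_2$. As the belief varies, the quantal probability of row 1 covers the interval between $\sigma(\lambda d_1)$ and $\sigma(\lambda d_2)$. The point $c(U)=\sigma(\lambda(d_1+d_2)/2)$ is at least $\lambda\sigma'(\lambda C)|\ell(U)|/2$ from both ends. So for a small fixed $\epsilon>0$, the number $c(U)+\epsilon\ell(U)\ell(V)$ always lies in this interval.

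Put $w=\sigma(-\lambda C)/2$. The same number is the average of
$$\frac{c(U)-w}{1-2w},\qquad \frac12+\frac{\epsilon\,\ell(U+V)^2}{4w},\qquad \frac12-\frac{\epsilon\,\ell(U-V)^2}{4w}$$
with weights $1-2w,w,w$. For small $\epsilon$, all three lie in $[0,1]$ on $\mathcal G_C$. Clip them to $[0,1]$ elsewhere. ∎

## 4 ElementaryNet is Non-Strategic on Bounded Games

### 4.1 Exact Representation

Our first main result shows that the opponent model in Proposition 3.1(2) can never be made to respect dominance.

**Theorem 4.1.** *Let $n,m\ge2$, $\lambda>0$, and $0\le\zeta<C$, and let $\beta$ be $\zeta$-responsive. No additive map $f$ satisfies $f=q^\lambda_\beta$ on $\mathcal G_C$, and none satisfies $\operatorname{softmax}(f)=q^\lambda_\beta$ on $\mathcal G_C$.*

*Proof.* Suppose that $f$ satisfies one of the two identities.

**A family of games.** Let $A$ have $A_{11}=A_{22}=1$ and zeros elsewhere. Put $B=B_1-B_2$ and $W=\frac C2(B_1+B_2)$, and choose $b\in(\zeta/2,C/2)$. Consider the games
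$$U=W+xA+\xi B,\qquad V=W+\eta A+yB$$
with $|x|,|\xi|,|\eta|<2\rho$ and $|y|<b+2\rho$. For small enough $\rho>0$ they lie in $\mathcal G_C$, column 1 is $\zeta$-dominant when $|y-b|<2\rho$, and column 2 is $\zeta$-dominant when $|y+b|<2\rho$.

Let $F(x,\xi,\eta,y)=f(G)_1-f(G)_2$. Under either identity, $F$ has the sign of $(U\beta)_1-(U\beta)_2=x(\beta_1-\beta_2)$. Thus
$$F=0\ \text{ if }x=0,\qquad \pm F>0\ \text{ if }x>0\text{ and }|y\mp b|<2\rho. \tag{1}$$
Collect the summands of $f$ with $\theta'_p=0$, and group the others by the ratio $\theta_p/\theta'_p$. This gives
$$F=k_0(x,\xi)+S,\qquad S=\sum_{p=1}^K k_p(\eta+s_px,\ y+s_p\xi),$$
with distinct $s_1,\dots,s_K$. Adding a zero term if necessary, assume $K\ge1$.

Convolve $F$ in $(\eta,y)$ with a smooth probability density supported in $(-\rho,\rho)^2$. This leaves $k_0$ unchanged and makes $k_1,\dots,k_K$ smooth. It preserves (1) once $2\rho$ is replaced by $\rho$ throughout. From now on we use the smoothed functions on this smaller box.

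Direct differentiation gives John's equation,
$$\partial_x\partial_yS=\partial_\xi\partial_\eta S. \tag{2}$$
For all $|\xi|,|\eta|,|\eta'|<\rho$, property (1) gives
$$H(x):=S(x,\xi,\eta,b)-S(x,\xi,\eta',-b)>0\qquad(0<x<\rho), \tag{3}$$
because the $k_0$ terms cancel.

**All derivatives of $H$ vanish at zero.** Let $S_j(\xi,\eta,y)=\partial_x^jS(0,\xi,\eta,y)$. We show by induction that $S_j$ depends only on $\xi$. By (1), $S_0=-k_0(0,\xi)$.

Suppose the claim holds up to $j$. By (2), $\partial_yS_{j+1}=\partial_\xi\partial_\eta S_j=0$. Also $H(0)=\dots=H^{(j)}(0)=0$, so (3) and Taylor's theorem give $H^{(j+1)}(0)\ge0$. Therefore
$$S_{j+1}(\xi,\eta,b)\ \ge\ S_{j+1}(\xi,\eta',-b)=S_{j+1}(\xi,\eta',b).$$
Exchanging $\eta$ and $\eta'$ gives equality, which completes the induction. In particular, $H^{(j)}(0)=0$ for every $j$.

**$H$ is a polynomial near zero.** For $0\le j<K$ and $|\eta|<\rho$,
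$$0=\partial_\eta^{K-j}S_j(0,\eta,\pm b)=\sum_{p=1}^K s_p^j\,(\partial_1^Kk_p)(\eta,\pm b),$$
where $\partial_1$ differentiates the first argument. The Vandermonde matrix $(s_p^j)$ is invertible, so each $k_p(\cdot,\pm b)$ is a polynomial on $(-\rho,\rho)$.

Now take $\xi=\eta=\eta'=0$. Then $H(x)=\sum_p[k_p(s_px,b)-k_p(s_px,-b)]$ is a polynomial near zero, and all its derivatives vanish at zero. So $H$ vanishes near zero, contradicting (3). ∎

Since $C$ can be taken larger than any given $\zeta$, Theorem 4.1 implies that ElementaryNet is weakly non-strategic.

The condition $C>\zeta$ cannot be relaxed. If $C\le\zeta$, no game in $\mathcal G_C$ has a $\zeta$-dominant column, so a $\zeta$-responsive model can be uniform throughout $\mathcal G_C$. The quantal best response to it is the softmax of the row sums of $\lambda U/m$, which an ElementaryNet with one hidden unit computes.

### 4.2 Approximation

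A uniform approximation gap requires a margin. The opponent model that plays maxmax with probability $\epsilon$ and uniformly otherwise is $\zeta$-responsive. As $\epsilon\to0$, the quantal best response to it converges uniformly on $\mathcal G_C$ to the one-unit network above. We show that any positive margin suffices.

The proof uses an integrated form of (2). For a variable $z$ ranging over an interval, write $\mathbb E_z$ for the average over that interval. Write $\Delta_z$ for the value at the right endpoint minus the value at the left.

**Lemma 4.2.** *Let $F(x,\xi,\eta,y)$ on $[0,a]\times[0,L]\times[0,M]\times[0,b]$ be a finite sum of terms $k(\theta x+\theta'\eta,\ \theta\xi+\theta'y)$. The coefficients and the locally bounded Borel function $k$ may vary between terms. Then*
$$\mathbb E_\xi\mathbb E_\eta\Delta_x\Delta_yF=\frac{ab}{LM}\,\mathbb E_x\mathbb E_y\Delta_\xi\Delta_\eta F.$$

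*Proof.* By linearity, it suffices to treat one term. If $\theta\theta'=0$, both sides vanish. Otherwise fix $(\xi,y)$, and let $K$ be an indefinite integral of $k$ in its first argument. Then
$$\theta'M\,\mathbb E_\eta\Delta_xF=K(\theta a+\theta'M)-K(\theta a)-K(\theta'M)+K(0)=\theta a\,\mathbb E_x\Delta_\eta F.$$
In the same way, $\theta L\,\mathbb E_\xi\Delta_yF=\theta'b\,\mathbb E_y\Delta_\xi F$ for each fixed $(x,\eta)$. Operators in different variables commute by Fubini's theorem. Apply the two identities in turn and divide by $\theta\theta'LM$. ∎

**Theorem 4.3.** *Let $n,m\ge2$, $\lambda>0$, $0\le\zeta<C$, and $\delta,\pi\in(0,1]$. Let $q=(1-\pi)g+\pi\bar q$, where $g$ is an additive behavioral model and $\bar q$ is a finite or countable mixture of models $q^\lambda_\beta$ with each $\beta$ being $(\zeta,\delta)$-responsive. Put*
$$N=\min(n,m),\qquad R=\lambda(C-\zeta),\qquad \gamma(s)=\Big(1-\frac1N\Big)\frac{e^s-1}{e^s+n-1}.$$
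*Then every additive behavioral model $f$ satisfies $d_C(f,q)\ge\pi\varepsilon$, where*
$$\varepsilon=\sup_{0<t\le1/2}\frac{\gamma(\delta Rt)-4t\min(2,Rt)}{1+16t}>0.$$
*Moreover, if $\delta R\ge1$, then*
$$\varepsilon\ \ge\ 1-\frac1N-\frac{1+24\ln(n\delta R)}{\delta R}. \tag{4}$$

*Proof.* Let $\tilde f=(f-(1-\pi)g)/\pi$ and $d=d_C(f,q)/\pi$. The map $\tilde f$ is additive and its coordinates sum to one. On $\mathcal G_C$, it satisfies $|\tilde f(G)(T)-\bar q(G)(T)|\le d$ for all $T$.

**A distribution over games.** Fix $t\in(0,1/2]$ and set
$$a=t(C-\zeta),\qquad L=\frac C2,\qquad M=\frac{C-\zeta}2,\qquad b=\frac{C+\zeta}2.$$
Then $\kappa:=ab/(LM)=2t(C+\zeta)/C\le4t$.

For $r,j\in[N]$, let $T_{rj}=\{i\in[n]:i\equiv r+j\pmod N\}$. When either index is fixed and the other varies, these sets partition $[n]$ into nonempty parts. Let $A_r$ have a one in position $(i,j)$ if $j\le N$ and $i\in T_{rj}$, and zeros elsewhere. Each row of $A_r$ contains exactly one 1, and the matrices $A_r$ have disjoint supports.

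Draw $r,j\in[N]$, $\xi\in[0,L]^N$, and $\eta\in[0,M]^N$ uniformly and independently. For $x\in[0,a]$ and $y\in[0,b]$, define the game $G_{x,y}$ by
$$U=xA_r+\sum_{l=1}^N\xi_lB_l,\qquad V=\sum_{l=1}^N\eta_lA_l+yB_j.$$
It lies in $\mathcal G_C$ because $a+L\le C$ and $M+b=C$. Put $F_{x,y}=\tilde f(G_{x,y})(T_{rj})$.

When $x=0$, the game does not depend on $r$, so $F_{0,y}$ averages to $1/N$ over $r$. Likewise $F_{x,0}$ averages to $1/N$ over $j$. Apply Lemma 4.2 in the variables $(x,\xi_j,\eta_r,y)$, and average over all the others. This gives
$$\mathbb E F_{a,b}-\frac1N=\kappa\,\mathbb E\big[\Delta_{\xi_j}\Delta_{\eta_r}F_{x,y}\big], \tag{5}$$
where $x$ and $y$ are also uniform on the right. We bound both integrands pointwise, so $\bar q$ need not be measurable. Write $\tau=|T_{rj}|/n$, so that $1/n\le\tau<1$ and $\mathbb E\tau=1/N$.

**The left side of (5).** In $G_{a,b}$, the entries of $V$ in column $j$ are at least $b=M+\zeta$. Almost surely all its other entries are below $M$, so column $j$ is $\zeta$-dominant. Under a $(\zeta,\delta)$-responsive belief, each row in $T_{rj}$ then earns at least $a\delta$ more than each row outside it. With $s=\lambda a\delta=\delta Rt$, we obtain
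$$\bar q(G_{a,b})(T_{rj})\ \ge\ \frac{\tau e^s}{\tau e^s+1-\tau}=\tau+(1-\tau)\frac{e^s-1}{e^s-1+1/\tau}\ \ge\ \tau+(1-\tau)\frac{e^s-1}{e^s+n-1}.$$
Hence the left side of (5) is at least $\gamma(\delta Rt)-d$.

**The right side of (5).** In any $G_{x,y}$ and under any belief, the rows' expected payoffs lie in an interval of length $a$. So the log-odds of $T_{rj}$ under a quantal best response are within $\lambda a=Rt$ of $\ln(\tau/(1-\tau))$. The logistic function is $\frac14$-Lipschitz, so $|\bar q(G_{x,y})(T_{rj})-\tau|\le Rt/4$.

A double difference of these probabilities is therefore at most $\min(2,Rt)$. Replacing $\bar q$ by $\tilde f$ adds at most $4d$. Combining the two sides gives
$$\gamma(\delta Rt)-d\le4t\big(\min(2,Rt)+4d\big).$$
Since $t$ was arbitrary, $d\ge\varepsilon$.

**Estimating $\varepsilon$.** As $t\to0$, the numerator in the definition of $\varepsilon$ is $\gamma'(0)\delta Rt+O(t^2)$, and $\gamma'(0)>0$. Thus $\varepsilon>0$.

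For (4), take $t=\ln(n\delta R)/(\delta R)$. If $t>1/2$, the right side of (4) is negative and there is nothing to prove. Otherwise,
$$\gamma(\delta Rt)\ge1-\frac1N-ne^{-\delta Rt}=1-\frac1N-\frac1{\delta R}.$$
The subtracted term is at most $8t$. The numerator is at most 1, so dividing it by $1+16t$ lowers it by at most $16t$. This proves (4). ∎

In these games, the row player must combine $r$, which is recorded in $U$, with $j$, which is recorded in $V$. A potential that weights $V$ heavily loses $r$ in the noise $\eta$. One that weights $U$ heavily loses $j$ in the noise $\xi$. Lemma 4.2 expresses this tradeoff by an identity that is the same for every potential, so adding potentials does not help.

For $\pi=1$, the bound tends to $1-1/N$ as either the payoff range or the precision grows. No larger constant is possible. Uniform play is within $1-1/n$ of every model. If $\beta$ always selects a single column, then the average of the quantal best responses to the $m$ columns depends only on $U$ and is within $1-1/m$ of $q^\lambda_\beta$. Appendix A shows that the order $\ln\lambda/\lambda$ in (4) is also optimal when $n\le m$ and $\zeta>0$.

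Theorem 2.3 does not cover a whole QCH population, whose level-0 agents play dominated actions at all stakes. Theorem 4.3 does.

**Corollary 4.4.** *Let $q$ be Uniform + QCH with $\lambda>0$, $D(0),D(1)>0$, and $D(0)+D(1)<1$. For every $C>0$, the infimum of $d_C(f,q)$ over all additive behavioral models $f$ is positive.*

*Proof.* Levels 0 and 1 depend only on $U$, so their normalized mixture serves as $g$. Take $\zeta=C/2$. Each opponent level above 0 gives a $\zeta$-dominant column probability at least $1/m$, and gives any other column at most $e^{-\lambda\zeta}$ times as much. Level 0 treats all columns equally. So the belief of every level $k\ge2$ is $(\zeta,\delta)$-responsive with $\delta=D(1)(1-e^{-\lambda\zeta})/m$. Apply Theorem 4.3 with $\pi=1-D(0)-D(1)$. ∎

## 5 Standardized Games on Which ElementaryNet Only Guesses

Call a game *standardized* if the entries of $U$ and those of $V$ each have mean zero and variance one. The preprocessing of d'Eon et al. leaves such games unchanged.

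Say that row $k$ *solves $G$ with margin $\mu>0$* if there is a set $J$ of columns with two properties:

- Some $j^*\in J$ has $V_{ij^*}\ge V_{ij}+\mu$ for all $i$ and all $j\notin J$.
- $U_{kj}\ge U_{ij}+\mu$ for all $j\in J$ and all $i\ne k$.

Row $k$ is then the only row that survives two rounds of eliminating strictly dominated actions.

### 5.1 Hiding the Solution from Every Potential

**Theorem 5.1.** *For every $n\ge2$ there are $m=O(n^{3/2})$, with $m=3$ when $n=2$, a margin $\mu>0$, and a random pair $(G,k)$ such that:*

1. *$G$ is a standardized $n\times m$ game that row $k$ solves with margin $\mu$;*
2. *$k$ is uniform on $[n]$ and, for each $(\theta,\theta')\in\mathbb R^2$, independent of $\theta U+\theta'V$.*

*Consequently, every additive behavioral model has $\mathbb E f(G)_k=1/n$. In contrast, if $\beta$ never plays a strictly dominated column, then $q^\lambda_\beta(G)_k\ge1-ne^{-\lambda\mu}$ in all of these games.*

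*Proof.* Work in the complex numbers if $n=2$ and in the quaternions otherwise, with the Euclidean inner product. We choose below purely imaginary unit elements $\omega_1,\dots,\omega_n$, unit elements $z_1,\dots,z_m$, and a number $\epsilon>0$. The $z_j$ will sum to zero, and their second-moment matrix will be a multiple of the identity.

Draw $k\in[n]$ and a unit element $w$ uniformly and independently. Put $v_j=wz_j$ and
$$U_{ij}=\langle1+\epsilon\omega_i,\ v_j\rangle,\qquad V_{ij}=\langle1+\epsilon\omega_i,\ \bar\omega_kv_j\rangle.$$
Multiplication by a unit element is orthogonal. So every row of either matrix has mean zero and mean square $(1+\epsilon^2)/2$ in the complex case, or $(1+\epsilon^2)/4$ in the quaternion case. One fixed rescaling therefore standardizes all the games.

**Independence.** We have
$$\theta U_{ij}+\theta'V_{ij}=\langle1+\epsilon\omega_i,\ (\theta+\theta'\bar\omega_k)wz_j\rangle.$$
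Given $k$, the element $(\theta+\theta'\bar\omega_k)w$ is uniform on the sphere of radius $\sqrt{\theta^2+\theta'^2}$. This law does not depend on $k$, which proves the second property.

**Solvability.** Let $c_j=\langle\omega_k,v_j\rangle=1-|v_j-\omega_k|^2/2$, and let $j^*$ maximize $c_j$. Since $\langle1,\bar\omega_kv_j\rangle=c_j$,
$$|V_{ij}-c_j|\le\epsilon,\qquad U_{kj}-U_{ij}=\epsilon\langle\omega_k-\omega_i,v_j\rangle. \tag{6}$$

For $n=2$, take $\omega_1=-\omega_2=\sqrt{-1}$, let the $z_j$ be the cube roots of unity, and set $\epsilon=1/8$. Then $c_{j^*}\ge1/2$. Let $J=\{j:c_j>1/8\}$. By (6), column $j^*$ beats each column outside $J$ by at least $1/2-1/8-2\epsilon=1/8$. In a column $j\in J$, row $k$ beats the other row by $2\epsilon c_j>1/32$.

For $n>2$, choose the $\omega_i$ on the two-sphere of imaginary units with pairwise distances at least $\rho=\Omega(n^{-1/2})$. Take a $\rho/8$-net of the unit three-sphere with $O(\rho^{-3})$ points. Let the $z_j$ be all its images under the 384 signed permutations of the coordinates. This symmetry gives the required moments, and $m=O(n^{3/2})$.

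Set $\epsilon=\rho^2/128$ and $J=\{j:|v_j-\omega_k|\le\rho/4\}$. The $v_j$ also form a $\rho/8$-net, so $j^*\in J$ and $c_{j^*}\ge1-\epsilon$. Outside $J$ we have $c_j<1-4\epsilon$. By (6), column $j^*$ beats those columns by at least $\epsilon$. For $j\in J$ and $i\ne k$ we have $|v_j-\omega_i|\ge3\rho/4$, so
$$U_{kj}-U_{ij}=\frac\epsilon2\big(|v_j-\omega_i|^2-|v_j-\omega_k|^2\big)\ge\frac{\epsilon\rho^2}4.$$
This proves the first property.

**Consequences.** For additive $f$, the second property shows that the vector $\mathbb E[f(G)\mid k]$ does not depend on $k$. Its coordinates sum to one, so $\mathbb Ef(G)_k=1/n$. If $\beta$ avoids strictly dominated columns, it is supported on $J$. Row $k$ then earns at least $\mu$ more than any other row, which gives the last claim. ∎

### 5.2 Comparing to GameNet

Let $\mathcal G_{C,\Gamma}$ consist of the games in $\mathcal G_C$ whose payoffs differ pairwise by at least $\Gamma>0$. Let $q^*$ be the quantal best response to maxmax with precision 1. D'Eon et al. (2025, Theorem 3.1) proved that GameNet's feature layers can equal $q^*$ on all of $\mathcal G_{C,\Gamma}$. When $C$ is large and $\Gamma/C$ is small, ElementaryNet's worst-case error on this set is nearly that of uniform play, or larger.

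**Corollary 5.2.** *Let $n,m$ be as in Theorem 5.1. There are $c,c'>0$, depending only on $n$, with the following property. Whenever*
$$\varepsilon'=1-\frac1n-ne^{-cC}-\frac{c'\Gamma}C$$
*is positive, every additive behavioral model $f$ is at total variation distance at least $\varepsilon'$ from $q^*$ on some game in $\mathcal G_{C,\Gamma}$.*

*Proof.* Draw $(G,k)$ from Theorem 5.1, and add independent uniform noise from $[-\mu/4,\mu/4]$ to every payoff. All payoffs now lie in $[-K,K]$, where $K=\sqrt{nm}+\mu/4$. Apply the increasing affine map of this interval onto $[0,C]$, and put $c=\mu/(4K)$.

Row $k$ solves the new game $G'$ with margin $cC$, and it is still independent of each linear combination of the two payoff matrices. Maxmax avoids strictly dominated columns, so
$$\mathbb E[q^*(G')_k-f(G')_k]\ge1-1/n-ne^{-cC}.$$

Each rescaled noise term is uniform on an interval of length $cC$. Two given payoffs are thus within $\Gamma$ of each other with probability at most $2\Gamma/(cC)$. A union bound gives $\Pr[G'\notin\mathcal G_{C,\Gamma}]\le c'\Gamma/C$ with $c'=(2nm)^2/c$.

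The integrand above is at most 1, so its integral over the event $G'\in\mathcal G_{C,\Gamma}$ is at least $\varepsilon'>0$. Some outcome in this event therefore has $q^*(G')_k-f(G')_k\ge\varepsilon'$. ∎

## 6 Conclusions and Discussion

ElementaryNet remains non-strategic on bounded games, although general elementary models do not. Its distance from strategic behavior with a fixed margin has a positive lower bound that holds however many potentials are used. A modeler can therefore enlarge the network without weakening the guarantee.

Three limitations suggest further work. First, on any finite set of games, a generic linear potential is injective, so additive models can fit anything. A guarantee for a particular dataset must restrict the response functions. Second, our results for exactly standardized games assume an opponent model that avoids dominated actions, whereas Section 4 assumes only responsiveness to dominance. Third, we have not determined the fewest columns for which Theorem 5.1 holds.

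## Appendix A. Additional Proofs: The Rate in Theorem 4.3 is Tight

**Proposition A.1.** *Fix $2\le n\le m$ and $0<\zeta<C$. There is $c>0$ such that, for all large $\lambda$, some additive behavioral model $f$ and some $(\zeta,1)$-responsive $\beta$ satisfy*
$$d_C(f,q^\lambda_\beta)\le1-\frac1n-\frac{c\ln\lambda}\lambda.$$
*The model $f$ is a convex combination of three elementary models with linear potentials.*

*Proof.* Let $u$ be the uniform distribution on rows, $s=\zeta/C$, and $w=1/(8n)$. For a matrix $X$ with entries in $[0,2C]$, let $\psi(X)$ be its first column of largest sum, with that column's mean subtracted. Set $\psi=0$ on other matrices. Then $h^\pm=u\pm\psi/(2Cn)$ are distributions.

Let $h^0(U)$ be the point mass on row $i$ if $\operatorname{softmax}(\lambda Up)_i>3/4$ for every belief $p$. If there is no such row, let $h^0(U)=u$. All three maps are Borel. Define
$$f(U,V)=(1-2w)h^0(U)+w\,h^+(V+sU)+w\,h^-(V).$$

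Let $\beta$ play the $\zeta$-dominant column when there is one. If there is none and $h^0(U)=u$, let $\beta$ be a belief under which no row has quantal probability above $3/4$. Such a belief exists: the sets $\{p:\operatorname{softmax}(\lambda Up)_i>3/4\}$ are disjoint, relatively open, proper subsets of the connected simplex, so they cannot cover it. Define $\beta$ arbitrarily in all other games.

Fix a game in $\mathcal G_C$ and write $q=q^\lambda_\beta$. The total variation distance between $f$ and $q$ is $1-Z$, where $Z=\sum_i\min(f_i,q_i)$. There are three cases.

1. *$h^0(U)$ is a point mass on row $i$.* Then $f_i,q_i\ge3/4$, so $Z\ge1/n+1/4$.

2. *$h^0(U)=u$ and no column is $\zeta$-dominant.* Every $f_i$ is at least $7/(8n)$. The largest coordinate of $q$ is at least $1/n$, and the others sum to at least $1/4$. Hence
$$Z\ge\frac78\Big(\frac1n+\min\Big(\frac14,\frac1n\Big)\Big)\ge\frac{21}{16n}.$$

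3. *$h^0(U)=u$ and column $j$ is $\zeta$-dominant.* This column has the strictly largest sum in both $V$ and $V+sU$. With $c_0=ws/(2Cn)$, it follows that
$$f_i=\frac1n+c_0\Big(U_{ij}-\frac1n\sum_lU_{lj}\Big)\quad\text{for every }i.$$
Let $i$ and $i'$ be the best and second-best rows in column $j$, and let $\alpha=U_{ij}-U_{i'j}$. Then $f_i\ge1/n+c_0\alpha/2$, $q_i\ge1/n$, and $f_{i'}\ge7/(8n)$.

   If $\alpha\le\ln\lambda/(2\lambda)$, then $q_{i'}\ge\lambda^{-1/2}/n$, so $Z\ge1/n+\lambda^{-1/2}/n$ for large $\lambda$. Otherwise $q_i\ge1-n\lambda^{-1/2}$, so $Z\ge1/n+c_0\ln\lambda/(4\lambda)$ for large $\lambda$.

In every case, the claim holds with $c=c_0/4$ once $\lambda$ exceeds a threshold that does not depend on the game. ∎

Together with (4), this determines the rate. For fixed $n\le m$, $0<\zeta<C$, and $\delta\in(0,1]$, the infimum of $d_C(f,q^\lambda_\beta)$ over additive behavioral models $f$ and $(\zeta,\delta)$-responsive models $\beta$ is
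$$1-\frac1n-\Theta\Big(\frac{\ln\lambda}\lambda\Big)\qquad(\lambda\to\infty).$$
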